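# Deconvolution with unknown symmetric errors when the signal comes from a log-concave random universe

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall (2016) argued that a distribution drawn from a "random universe" can typically be recovered from one sample contaminated by symmetric errors of unknown distribution. Their method needs the signal to have least variance among all distributions with its phase function. We show that this property holds only on a nowhere dense set of finite-variance distributions. We then prove the random universe principle by another route, for log-concave universes of finite or infinite dimension. Suppose that the phase is random, modulo $\pi$, at a dense set of frequencies, and that the characteristic function almost surely has no real zero. Then one estimator, which depends on the universe but not on the error, is consistent for almost every signal and every error with positive characteristic function. No condition on support, tails or smoothness is needed. For log-concave universes of signals with an exponential moment we obtain a dichotomy: outside a null set, either every two signals can be confounded by symmetric errors, or no two can. Finally, in a particular universe of normal mixtures with weights of order $\exp(-|k|^\gamma)$, $0<\gamma\le1$, the optimal pointwise rate is $(\log n)^{-1/(2\gamma)}$, although root-$n$ is attainable when the error is known.

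**Some Key Words:** Brascamp–Lieb inequality, errors-in-variables, identifiability, measurement errors, phase function.

**Short title:** Deconvolution in log-concave random universes.

## 1 Introduction

Suppose that we wish to learn the distribution $F_X$ of a random variable $X$ from independent copies of $W=X+U$, where the error $U$ is independent of $X$. Most methods require $F_U$ to be known, or to be estimable from additional data. Often neither is the case.

Delaigle and Hall (2016) proposed a way round this difficulty. If the characteristic function $\phi_U$ is positive, then $X$ and $W$ have the same phase function $\rho=\phi/|\phi|$. The phase does not determine an arbitrary distribution. They argued, however, that real distributions behave as if drawn at random from a large universe, and are irregular enough to be recovered. They called this the random universe principle.

In its support they showed that certain random discrete distributions and finite kernel mixtures have no symmetric convolution factor. Their estimator rests on a stronger assumption, which they did not derive: that $F_X$ has least variance among the distributions with its phase. This left open whether the principle holds for nonparametric families of densities, and at what rate a density could be estimated.

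We show that the least variance assumption fails on an open dense set, but that the principle itself is true in wide generality. Our main assumption is that the universe is *log-concave*. This is a property of the law from which $F_X$ is drawn, and says nothing about the shape of $F_X$. It covers the uniform law on a simplex, normalised infinite mixtures with independent log-concave weights, and Gaussian random densities under convex constraints.

In such a universe the phase almost surely determines the distribution, provided that the phase is random at a dense set of frequencies and $\phi_X$ has no real zero. The signal may be smooth, positive on the whole line and heavy tailed, and it may have symmetric factors. If it has an exponential moment, randomness of the phase at a single frequency is enough, and every symmetric error is allowed. In both cases we give consistent estimators. They use knowledge of the universe, which we show to be unavoidable. We also find the optimal rate in a family of examples.

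The mechanism is geometric. Fix the phases at $N$ frequencies. In polar coordinates, the conditional density of the moduli is the original density times $r_1\cdots r_N$. This factor supplies curvature in $N$ directions, and a log-concave density cannot cancel it. The phases therefore predict the log-moduli with errors whose covariance matrix is at most the identity. Averaging over many nearby frequencies removes those errors. A second argument deals with the case where the phases have no joint density.

Deconvolution with replicates or error samples was studied by Li and Vuong (1998), Delaigle et al. (2008) and Johannes (2009). Butucea and Matias (2005), Meister (2006) and Schwarz and Van Bellegem (2010) treated errors known up to scale. Gassiat et al. (2022) allowed unknown errors, but their signal must be multivariate. Nghiem and Potgieter (2018) extended the phase method to heteroscedastic errors, and Florens et al. (2020) combined symmetric errors with parametric signals. Law et al. (2017) used phase functions for testing, restricting attention by assumption to distributions that they determine. The closest identification results known to us are those of Hayes et al. (1980) and Chen and Ng (2021), who recover finite-dimensional signals from phases. That a polar Jacobian produces concentration is familiar from spherically symmetric log-concave measures (Bobkov, 2003). Our step from identification to consistency follows Doob (1949).

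Section 2 gives the assumptions and section 3 the estimators. Identifiability is treated in section 4, large-sample properties in section 5, and related problems in section 6. All proofs are in the appendix.

## 2 Models and main assumptions

### 2.1 Model for the data and the errors

The data are $W_j=X_j+U_j$, $1\le j\le n$. Given $F_X$, all the $X_j$ and $U_j$ are independent, with distributions $F_X$ and $F_U$. The distribution $F_U$ is unknown and symmetric, which will always mean symmetric about zero. Some results require

$$\phi_U(t)>0\quad\text{for all } t. \tag{2.1}$$

We write $\phi_F$ and $\rho_F$ for the characteristic and phase functions of a distribution $F$, and $*$ for convolution. Put $\hat\phi_W(t)=n^{-1}\sum_j e^{itW_j}$.

### 2.2 Assumptions on the distribution of $X$

A random vector is log-concave if it is constant or has a log-concave density on an affine subspace. This property is preserved by affine maps, independent sums, conditioning on convex sets and weak limits (Borell, 1974).

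A *universe* is a probability law $\Pi$ on the set of distributions. We call it *log-concave* if it is the law of $F=M/M(\mathbb R)$, where $M$ is a random finite nonzero measure such that
$$\Big(\int g_1\,dM,\ldots,\int g_k\,dM\Big)$$
is log-concave for all $k$ and all bounded continuous $g_1,\ldots,g_k$.

Let $\mathcal T$ be the set of $t$ for which no line through the origin of $\mathbb C$ contains $\phi_F(t)$ with $\Pi$-probability 1. These are the frequencies at which the phase is random modulo $\pi$. We work under either of two conditions:

$$\mathcal T\text{ is dense in }\mathbb R,\text{ and almost surely }\phi_F\text{ has no real zero;} \tag{2.2}$$

$$\mathcal T\neq\emptyset,\text{ and almost surely }\int e^{\epsilon|x|}\,dF(x)<\infty\text{ for some }\epsilon=\epsilon(F)>0. \tag{2.3}$$

The basic example is $M=\sum_k\xi_k\mu_k$. Here the $\mu_k$ are fixed distributions, and the $\xi_k\ge0$ are independent and log-concave, with $0<\sum_k\xi_k<\infty$. Finitely many point masses with standard exponential weights give the universe in Theorem 2 of Delaigle and Hall (2016). At the other extreme, let the $\mu_k$ be all normal distributions with rational parameters, and let the $\xi_k$ be exponential with rapidly decreasing means. Then $F$ has a smooth positive density, and every density lies in the $L^1$ support of $\Pi$.

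For such a series, (2.2) holds as soon as $\mu_1,\mu_2$ are normal with different means, $\xi_1,\xi_2$ are nondegenerate, and $\int|x|\,dM<\infty$ almost surely. Indeed, outside a discrete set of $t$, the numbers $\phi_{\mu_1}(t)$ and $\phi_{\mu_2}(t)$ are linearly independent over $\mathbb R$, so $t\in\mathcal T$. Given $\xi_3,\xi_4,\ldots$, a real zero of $\phi_F$ would force $(\xi_1,\xi_2)$ into a countable union of $C^1$ curves, which has probability zero.

## 3 Methodology

### 3.1 Estimating $F_X$ and its density

Our estimator is the average of those members of the universe whose phase agrees with the data, at the resolution that the data support.

Let $I$ be an open interval and let $t_1,t_2,\ldots$ be points of $\mathcal T\cap I$ that are dense in $I$. The *sectors of level $k$* are the $2^k$ open sectors of $\mathbb C$ bounded by the rays at angles $2\pi l/2^k$.

Let $\hat k$ be the largest $k\le n$ such that, for each $j\le k$, the closed disc with centre $\hat\phi_W(t_j)$ and radius $n^{-1/4}$ lies in a single sector of level $k$. Take $\hat k=0$ if there is no such $k$. Let $\hat{\mathcal C}$ be the set of $F$ for which $\phi_F(t_j)$ and $\hat\phi_W(t_j)$ lie in the same sector of level $\hat k$, for every $j\le\hat k$. Define

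$$\hat F_I=\frac1{\Pi(\hat{\mathcal C})}\int_{\hat{\mathcal C}}F\,d\Pi(F), \tag{3.1}$$

with $\hat F_I=\int F\,d\Pi(F)$ if $\Pi(\hat{\mathcal C})=0$.

Under (2.2) we take $\hat F_X=\hat F_{\mathbb R}$. Under (2.3), which also makes $\mathcal T$ dense (see Appendix A.2), put $I_\ell=(-1/\ell,1/\ell)$. We then take $\hat F_X=\hat F_{I_{\hat\ell}}$, where $\hat\ell$ is the least positive integer $\ell$ such that $|\hat\phi_W|\ge\frac12$ on $I_\ell$.

If the members of the universe have densities, then $\hat F_X$ has a density $\hat f_X$, and no bandwidth is needed. We make no claim about computational efficiency.

### 3.2 Estimating linear functionals

To obtain rates we use a variant based on finitely many frequencies $t_1,\ldots,t_N$. For $b\in\mathbb C^N$, put
$$\tau=\operatorname{Re}\sum_j b_j\phi_X(t_j),\qquad \Theta_j=\arg\phi_X(t_j),\qquad \bar\tau(\theta)=E_\Pi(\tau\mid\Theta=\theta).$$
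Let $\hat\Theta_j=\arg\hat\phi_W(t_j)$. Let $V_1,\ldots,V_N$ be uniform on $[-n^{-1/4},n^{-1/4}]$, independent of each other and of everything else. Our estimator is

$$\hat\tau=\bar\tau(\hat\Theta+V). \tag{3.2}$$

The randomisation spares us any assumption on the smoothness of $\bar\tau$.

## 4 Identifiability of $F_X$

### 4.1 The random universe principle

The following is our main result.

**Theorem 1.** *Let $\Pi$ be a log-concave universe satisfying (2.2). Then there is a Borel set $\mathcal G$, with $\Pi(\mathcal G)=1$, on which $F\mapsto\rho_F$ is one-to-one. Consequently $F_W$ determines the pair $(F_X,F_U)$ among all pairs with $F_X\in\mathcal G$ and $F_U$ satisfying (2.1).*

The null set does not depend on the error, which may therefore be chosen after $F_X$ has been drawn. The theorem is much stronger than the statement that two independent draws have different phases. That statement can hold even when every phase is shared by a continuum of equally plausible signals.

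Say that $F$ and $G$ are *confounded* if $F*H=G*H'$ for some symmetric distributions $H$ and $H'$. For light-tailed signals the answer is complete, and zeros of $\phi_X$ and $\phi_U$ do not matter.

**Theorem 2.** *Let $\Pi$ be a log-concave universe, almost all of whose members have an exponential moment as in (2.3). There is a Borel set $\mathcal G$, with $\Pi(\mathcal G)=1$, such that:*

*(a) if $\mathcal T\ne\emptyset$, no two distinct members of $\mathcal G$ are confounded;*

*(b) if $\mathcal T=\emptyset$, every two members of $\mathcal G$ are confounded.*

Both theorems are proved in Appendices A.1 and A.2.

**Remark 1.** Let $\Pi'$ be the law of $F*\mathrm N(0,1)$ when $F\sim\Pi$. If $\Pi$ satisfies the assumptions of Theorem 1, so does $\Pi'$. The signal $F$ with error $H*\mathrm N(0,1)$ gives the same data as the signal $F*\mathrm N(0,1)$ with error $H$. Hence no estimator can serve both universes, and some knowledge of the universe is necessary. Also, $\frac12(\Pi+\Pi')$ satisfies (2.2) but not the conclusion of Theorem 1, so log-concavity cannot simply be omitted.

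**Remark 2.** The conclusions of Theorems 1, 2 and 4 pass, with the same $\mathcal G$ and the same estimator, to every universe that is absolutely continuous with respect to $\Pi$. Such a universe need not be log-concave.

### 4.2 Failure of the least variance assumption

Let $\mathcal D_2$ be the space of distributions with finite variance, where convergence means weak convergence together with convergence of second moments.

**Theorem 3.** *There is an open dense set $\mathcal O\subset\mathcal D_2$, containing $G*\mathrm N(0,\sigma^2)$ for all $G\in\mathcal D_2$ and $\sigma>0$, such that each $F\in\mathcal O$ has the same phase function as a distribution of strictly smaller variance.*

See Appendix A.3 for the proof. For $F_X\in\mathcal O$, the limit in Theorem 7 of Delaigle and Hall (2016) is therefore not $F_X$.

The failure occurs in their own discrete universe. Take $m$ independent standard normal atoms, with masses uniform on the simplex. Their Theorem 1 shows that $F$ is almost surely indecomposable. But $F\to\mathrm N(0,1)$ in $\mathcal D_2$, in probability, as $m\to\infty$. So the probability that $F$ has least variance tends to zero.

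Law et al. (2017) gave an example of two indecomposable distributions with the same phase. In the other direction, the closely related property of symmetrization resistance has been proved for asymmetric Bernoulli laws (Kagan et al., 1999) and studied for exponential and geometric laws (Li, 2026). See also Madiman and Pollard (2026).

## 5 Large-sample properties

### 5.1 General consistency

**Theorem 4.** *Let $\Pi$ be log-concave. Assume either (2.2), allowing all errors that satisfy (2.1), or (2.3), allowing all symmetric errors. Then for every $F_X$ in a set of $\Pi$-probability 1, and every allowed error, $\hat F_X\to F_X$ weakly, almost surely. If $\Pi$-almost every distribution has a density, then also $\int|\hat f_X-f_X|\to0$ almost surely.*

The proof is in Appendix A.4.

### 5.2 A finite-sample bound

In the rest of this section, probabilities refer jointly to the draw of $F_X$ from $\Pi$, the data and any randomisation. We write $\|\cdot\|$ for the Euclidean norm.

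**Theorem 5.** *Let $\Pi$ be log-concave with $M(\mathbb R)=1$. Suppose that the covariance matrix of $(\phi_X(t_j))_{j\le N}\in\mathbb R^{2N}$ has least eigenvalue $\lambda>0$, and that $\phi_U(t_j)\ge u>0$ for all $j$. Then, for an absolute constant $C$ and all $y>0$,*

$$P\{|\hat\tau-\tau|>(y+1)\|b\|\}\le\frac1{y^2}+\frac{CN^{3/2}}{u\,\lambda^{1/2}\,n^{1/4}}. \tag{5.1}$$

See Appendix A.5. When $\tau$ is a Riemann sum, $\|b\|$ is of order $N^{-1/2}$. Each frequency at which the universe has a fluctuation that the data can resolve thus counts as one observation.

### 5.3 Optimal rates

Let $K$ be the standard normal density and let $\xi_k$, $k\ne0$, be independent Beta$(3,3)$ variables. Consider

$$f_X(x)=\sum_{k\in\mathbb Z}p_kK(x-k),\qquad p_k=w_{|k|}\xi_k\ \ (k\ne0),\qquad p_0=1-\sum_{k\ne0}p_k. \tag{5.2}$$

We treat two choices of weights, with $c>0$ so small that $\sum_{k\ge1}w_k<\frac14$:

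(i) $w_k=c\exp(-k^\gamma)$ with $0<\gamma\le1$. Put $r_n=s_n=(\log n)^{-1/(2\gamma)}$.

(ii) $w_k=ck^{-\alpha}$ with $\alpha>2$. Put $s_n=n^{-1/(2\alpha-2)}$ and $r_n=n^{-\nu}$, for any fixed $0<\nu<1/(8\alpha+8)$.

This universe is log-concave. It satisfies (2.2), because $p_0>\frac12$ and $\mathcal T\supset\mathbb R\setminus\pi\mathbb Z$. For a distribution $H$, write $H_\epsilon=H*\{(1-2\epsilon)\delta_0+\epsilon\delta_1+\epsilon\delta_{-1}\}$.

**Theorem 6.** *Fix $x$, and consider (5.2) in case (i) or (ii).*

*(a) There is an estimator of $f_X(x)$, not depending on $F_U$, with error $O_p(r_n)$. For each $u>0$, this holds uniformly over errors with $\phi_U\ge u$ on $[0,\pi]$.*

*(b) Let $H$ satisfy (2.1). There exist $c_1>0$ and $\epsilon_n\asymp s_n$ such that, for large $n$, every estimator $\tilde f$ satisfies $P\{|\tilde f-f_X(x)|>c_1s_n\}\ge\frac14$ under at least one of $F_U=H$ and $F_U=H_{\epsilon_n}$.*

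The proof is in Appendix A.6. In case (i) the optimal rate is exactly $(\log n)^{-1/(2\gamma)}$. In case (ii) the rate is polynomial, but our two exponents do not match. Heavier tails help because they expose more of the irregularities $\xi_k$ to the sample.

If $F_U$ is known and satisfies (2.1), the root-$n$ rate is attained by substituting $\hat\phi_W/\phi_U$ for $\phi_X$ in
$$f_X(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{t^2/2}\phi_X(t)\sum_kK(x-k)e^{-ikt}\,dt.$$
Thus ignorance of the error can be very costly even when it does not prevent consistency.

## 6 Application to other problems

The arguments in Appendices A.2 and A.4 are unchanged when intervals are replaced by balls in $\mathbb R^d$. In particular, Theorem 2 and the case (2.3) of Theorem 4 hold for random vectors.

This covers errors-in-variables regression, where we observe $(W,Y)=(X,Y)+(U,0)$ with $U$ symmetric and independent of $(X,Y)$. Suppose that the joint density of $(X,Y)$ comes from a log-concave universe satisfying (2.3), and that $|Y|\le1$. The regression function of the estimated density differs from $E(Y\mid X=\cdot)$, in $L^1(F_X)$, by at most twice the $L^1$ error of that density. It is therefore consistent, for almost every joint density.

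The case (2.2) of Theorem 4 also holds, with the same proof, for heteroscedastic errors. It suffices that each $U_j$ satisfy (2.1) and that $\liminf_n n^{-1}\sum_{j\le n}\phi_{U_j}(t)>0$ for every $t$.

## A Appendix

### A.1 Conditioning a log-concave vector on its phases

We use the following inequality (Brascamp and Lieb, 1976, Theorem 4.1; for convex domains see Bobkov and Ledoux, 2000). Let $e^{-\Phi}$ be a probability density on an open convex set, where $\Phi$ is $C^2$ with positive definite Hessian. Then every smooth $g$ of finite variance satisfies

$$\operatorname{var}g\le E\langle(\nabla^2\Phi)^{-1}\nabla g,\nabla g\rangle. \tag{A.1}$$

Let $(Z_1,\ldots,Z_m)$ be a log-concave vector in $\mathbb C^m$, possibly degenerate, with no $Z_j$ confined to a line through the origin. Write $Z_j=R_je^{i\Theta_j}$. Call a set of indices *free* if the corresponding $\Theta_j$ have a joint density on the torus.

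**Lemma 1.** *(a) Each $R_j$ is almost surely positive, and each singleton is free.*

*(b) If $\{1,\ldots,m\}$ is free then, for almost every value $\theta$ of $\Theta$ and all $a\in\mathbb R^m$,*
$$\operatorname{var}\Big(\sum_ja_j\log R_j\,\Big|\,\theta\Big)\le\sum_ja_j^2,\qquad \operatorname{var}\Big(\sum_ja_jR_j\,\Big|\,\theta\Big)\le\sum_ja_j^2\,E(R_j^2\mid\theta).$$

*(c) If $\{1,\ldots,m\}$ is not free but all its proper subsets are, then each $R_j/R_k$ is almost surely a Borel function of $\Theta$.*

*Proof. Step 1. The phase map.* Parametrise the affine hull of the support, so that $Z_j=z_j(Y)$, where $z_j:\mathbb R^d\to\mathbb C$ is affine and $Y$ has a log-concave density $q$. Like every log-concave density, $q$ is bounded by $Ce^{-c\|y\|}$ for some $C,c>0$.

The image of $z_j$ is either $\mathbb C$ or a line that misses the origin. Its zero set is therefore empty or of codimension 2. Hence $\Omega=\{y:z_j(y)\ne0\text{ for all }j\}$ is open, connected and of full measure.

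On $\Omega$ put $r_j=|z_j|$ and $\vartheta=(\arg z_j)_{j\le m}$. With $\dot z_j$ the linear part of $z_j$,

$$D\vartheta(y)=\operatorname{diag}\{1/r_j(y)\}\,L\{\vartheta(y)\},\qquad\text{where row }j\text{ of }L(\theta)\text{ is }\operatorname{Im}(e^{-i\theta_j}\dot z_j). \tag{A.2}$$

The fibre $\vartheta^{-1}(\theta)=\{y:e^{-i\theta_j}z_j(y)\in(0,\infty)\text{ for all }j\}$ is convex. On it $L$ is constant and each $r_j$ is affine.

Row $j$ of $D\vartheta$, multiplied by $r_j^2$, is polynomial in $y$. So a given set of rows is either independent almost everywhere or dependent everywhere. In the first case the set of indices is free, by the coarea formula. In the second it is not, by Sard's theorem. A single row cannot vanish identically, since $\arg z_j$ would then be constant. This proves (a).

*Step 2. Proof of (b).* The set where $L\circ\vartheta$ has rank $m$ is a union of fibres and has full measure. There, by (A.2), the Jacobian of $\vartheta$ is $\det(LL^{\mathsf T})^{1/2}/\prod_jr_j$. The coarea formula shows that, given $\Theta=\theta$, the vector $Y$ has density proportional to

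$$q(y)\prod_{j=1}^m r_j(y) \tag{A.3}$$

on the fibre. The fibre is an open convex subset of an affine space of dimension $d-m$. If $d=m$ there is nothing to prove. Otherwise we work in that affine space.

Suppose first that $q$ is smooth and positive there, and that $P=\nabla^2(-\log q)$ is positive definite. Let $B$ be the matrix with rows $\nabla r_j/r_j$. The negative logarithm of (A.3) has Hessian $P+B^{\mathsf T}B$.

The functions $\sum a_j\log r_j$ and $\sum a_jr_j$ have gradient $B^{\mathsf T}v$, with $v_j=a_j$ and $v_j=a_jr_j$ respectively. Moreover
$$\langle(P+B^{\mathsf T}B)^{-1}B^{\mathsf T}v,B^{\mathsf T}v\rangle=\sup_h\{2\langle v,Bh\rangle-\|Bh\|^2-\langle Ph,h\rangle\}\le\|v\|^2.$$
Both inequalities now follow from (A.1).

For general $q$, convolve it within the affine space with a normal density of covariance $\epsilon I$, and multiply by $e^{-\epsilon\|y\|^2}$. The result has the properties assumed above. As $\epsilon\to0$ it converges to $q$ almost everywhere, under a common exponential bound. Dominated convergence completes the proof of (b).

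*Step 3. Proof of (c).* Let $\Omega_0$ be the set where every $m-1$ rows of $L\circ\vartheta$ are independent. It is open, has full measure and is a union of fibres. On it $D\vartheta$ has rank exactly $m-1$.

For $\theta\in\vartheta(\Omega_0)$, the left kernel of $L(\theta)$ is spanned by a vector $(c_j)$ with no zero entry. By (A.2), at a point $y$ of the fibre, the range of $D\vartheta(y)$ is the hyperplane orthogonal to $(c_jr_j(y))_{j\le m}$.

By the constant rank theorem, $\vartheta$ maps a neighbourhood of $y$ onto an embedded hypersurface. For every $y'$ in that neighbourhood, the range of $D\vartheta(y')$ is the tangent space of the hypersurface at $\vartheta(y')$. The range is therefore locally constant along the fibre, and hence constant, because the fibre is convex.

It follows that $r_j/r_k$ is constant on each fibre in $\Omega_0$, and so is a function of $\vartheta$. This function is Borel, since its sublevel sets are continuous images of $\sigma$-compact sets. ∎

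### A.2 Proofs of Theorems 1 and 2

**Proposition 1.** *Let $\Pi$ be log-concave, let $I$ be an open interval, and let $Q\subset\mathcal T\cap I$ be countable and dense in $I$. There is a Borel set $\mathcal G_I$ of $\Pi$-probability 1 with the following property. If $F,G\in\mathcal G_I$ and $\rho_F=\rho_G$ on $Q$, then $\phi_G/\phi_F$ is constant on each open interval $J\subset I$ on which $\phi_F\phi_G$ has no zero.*

*Proof.* Put $Z(t)=\int e^{itx}\,dM(x)$ and $R(t)=|Z(t)|$. Lemma 1 applies to the values of $Z$ on any finite subset of $Q$. Let $\mathcal P$ be the completed sigma-field generated by the phases on $Q$. For $s,t\in Q$, write $s\sim t$ if $R(s)/R(t)$ is $\mathcal P$-measurable. This is a nonrandom equivalence relation.

*Step 1. Finite sets of pairwise inequivalent points are free.* Otherwise such a set would contain a minimal subset that is not free. That subset has at least two points by Lemma 1(a), and they are equivalent by Lemma 1(c).

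*Step 2. The modulus is determined where classes accumulate.* Let $S$ be the set of $t\in I$ such that every neighbourhood of $t$ meets infinitely many equivalence classes. For $t\in S$, choose pairwise inequivalent $t_j\in Q$ with $t_j\to t$. Put
$$A_N=N^{-1}\sum_{j\le N}\log R(t_j),$$
and let $\bar A_N$ be its conditional mean given the phases at $t_1,\ldots,t_N$.

By Step 1 and Lemma 1(b), $E(A_N-\bar A_N)^2\le1/N$. So $A_N-\bar A_N\to0$ almost surely along $N=k^2$. Since $R$ is continuous, $\exp(A_N)\to R(t)$, even if $R(t)=0$. Thus $R(t)=\lim_k\exp(\bar A_{k^2})$ is $\mathcal P$-measurable.

*Step 3. Construction of $\mathcal G_I$.* Let $S_0$ be a countable dense subset of $S$. Consider all pairs $s\sim t$ in $Q$ and all pairs $s,t\in S_0$. For each pair there is a Borel function $h_{s,t}$ such that, almost surely,

$$|\phi_F(s)|/|\phi_F(t)|=h_{s,t}(\rho_F|_Q). \tag{A.4}$$

This is because the left side equals $R(s)/R(t)$. A ratio with zero denominator is read as $\infty$. Let $\mathcal G_I$ consist of those $F$ for which $\phi_F$ has no zero in $Q$ and these countably many identities hold.

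*Step 4. Conclusion.* Take $F$, $G$ and $J$ as in the statement. The function $\psi=\phi_G/\phi_F$ is continuous and nonzero on $J$, and positive on $Q\cap J$. It is therefore positive on $J$.

By (A.4), $\psi$ is constant on the intersection of $J$ with each equivalence class. It is also constant on $S_0\cap J$, and hence on $S\cap J$. Each point of $J\setminus S$ has a neighbourhood that meets only finitely many classes, and by continuity $\psi$ takes only finitely many values there. Thus $\psi(J)$ is countable. It is also an interval, so it is a single point. ∎

*Proof of Theorem 1.* Take $I=J=\mathbb R$, and remove from $\mathcal G_{\mathbb R}$ the null set where $\phi_F$ has a real zero. The constant in Proposition 1 is 1, as we see at $t=0$. So the phase, even when restricted to $Q$, is one-to-one on the remaining set. Under (2.1) we have $\rho_W=\rho_X$ and $\phi_U=\phi_W/\phi_X$. ∎

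*Proof of Theorem 2.* Discard the null set of distributions without an exponential moment. The remaining characteristic functions are real-analytic.

Suppose that $\mathcal T$ misses an open interval. On a set $\mathcal G$ of probability 1, $\phi_F(t)$ lies on a fixed line through the origin for each rational $t$ in that interval. For $F,G\in\mathcal G$, the function $\phi_F\bar\phi_G$ is then real on the interval, and hence everywhere. In particular $\mathcal T=\emptyset$.

Let $G^-$ be the reflection of $G$. Both $F*G^-$ and $G*G^-$ are symmetric, and
$$F*(G*G^-)=G*(F*G^-).$$
This proves (b), and shows that $\mathcal T$ is dense whenever it is nonempty.

For (a), take $\mathcal G=\bigcap_\ell\mathcal G_{I_\ell}$. If $F,G\in\mathcal G$ have the same phase on the set $Q$ chosen for some $I_\ell$, then Proposition 1 gives $\phi_F=\phi_G$ near zero. Analyticity gives $F=G$. Finally, suppose that $F*H=G*H'$ with $H$ and $H'$ symmetric. Then $\phi_H$ and $\phi_{H'}$ are positive on some $I_\ell$, so $F$ and $G$ do have the same phase there. ∎

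### A.3 Proof of Theorem 3

The distributions $F_0=G*\mathrm N(0,\sigma^2)$ are dense in $\mathcal D_2$. It suffices to prove the conclusion for all $F$ in a neighbourhood of each of them.

Let $h$ be an even Schwartz probability density with variance below $\sigma^2$ and compactly supported Fourier transform $\phi_h$. Let $\kappa_0$ be the even Schwartz function with Fourier transform $e^{\sigma^2t^2/2}\phi_h(t)$. Then
$$F_0*\kappa_0=G*h\ge0,\qquad\int\kappa_0=1,\qquad\int x^2\kappa_0(x)\,dx<0.$$

Choose $L$ such that $F_0$, and hence every $F$ near $F_0$, gives mass more than $\frac12$ to $(-L,L)$. Put
$$e_F(x)=\sup_{|y-x|\le L}|(F-F_0)*\kappa_0(y)|,\qquad\kappa(x)=\kappa_0(x)+2e_F(x)+2e_F(-x).$$
Then $2F*e_F\ge|(F-F_0)*\kappa_0|$, so $F*\kappa\ge F_0*\kappa_0\ge0$.

Since $\kappa_0$ is a Schwartz function, any coupling of $X\sim F$ and $X_0\sim F_0$ gives
$$\int(1+x^2)e_F(x)\,dx\le C\,E\{(1+X^2+X_0^2)\min(1,|X-X_0|)\}.$$
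As $F\to F_0$ in $\mathcal D_2$ we can arrange that $X\to X_0$ in $L^2$, and then the right side tends to zero. Hence $\int x^2\kappa<0$ for all $F$ near $F_0$.

For $0<\eta<1/\int|\kappa|$, the measure $(F+\eta F*\kappa)/(1+\eta\int\kappa)$ is a probability distribution. Its characteristic function is $\phi_F$ times a positive function. Its variance is
$$\operatorname{var}F+\frac{\eta\int x^2\kappa}{1+\eta\int\kappa}<\operatorname{var}F.\qquad∎$$

### A.4 Proof of Theorem 4

Take $I=\mathbb R$ under (2.2), or $I=I_\ell$ under (2.3), and let $Q=\{t_1,t_2,\ldots\}$. By Appendix A.2, the Borel map $F\mapsto\rho_F|_Q$ is one-to-one on a Borel set of probability 1. Its inverse is Borel, by the Lusin–Souslin theorem. So $F$ is $\mathcal P$-measurable.

By Lemma 1(a), almost surely no $\phi_F(t_j)$ lies on the boundary of a sector. Let $\mathcal C_k(F)$ be the set of distributions sharing with $F$ the sectors of level $k$ at $t_1,\ldots,t_k$. Up to null sets, these partitions increase and generate $\mathcal P$.

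Let $F^{(k)}$ be the $\Pi$-mean over $\mathcal C_k(F)$. Martingale convergence at rational arguments shows that $F^{(k)}\to F$ weakly for $\Pi$-almost every $F$. If there are densities, the convergence theorem for conditional expectations of an $L^1$-valued variable gives convergence in $L^1$. None of the null sets involves $F_U$. Fix $F_X$ outside all of them.

Suppose that $\phi_U>0$ on $I$. Hoeffding's inequality gives
$$P\Big\{\max_{j\le n}|\hat\phi_W(t_j)-\phi_W(t_j)|>n^{-1/4}\Big\}\le4n\exp(-n^{1/2}/4),$$
which is summable. So, almost surely for large $n$, each disc contains $\phi_W(t_j)$, and therefore $\hat{\mathcal C}=\mathcal C_{\hat k}(F_X)$. Also $\hat k\to\infty$, because each $\phi_W(t_j)$ is interior to a sector of every level. Thus $\hat F_I=F_X^{(\hat k)}\to F_X$. This settles the case (2.2).

Under (2.3), note that almost surely $\hat\phi_W\to\phi_W$ uniformly on $[-1,1]$. So $\hat\ell$ eventually stays in a finite set of values $\ell$ for which $\phi_W$ has no zero in $I_\ell$. For each of them $\phi_U>0$ on $I_\ell$, and the preceding paragraph applies. ∎

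### A.5 Proof of Theorem 5

We use two standard bounds (Lovász and Vempala, 2007, section 5). A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. One on $\mathbb R^2$ with covariance $\Sigma$ is at most $C(\det\Sigma)^{-1/2}$.

Put $Z=(\phi_X(t_j))_{j\le N}$ and $\delta=n^{-1/4}$. Since $u,\lambda\le1$, we may assume that $\delta N^{1/2}\le1$, as otherwise (5.1) is trivial.

*Step 1. A gradient bound.* Let $q=e^{-\Phi}$ be a smooth, compactly supported log-concave density on $\mathbb R^d$, with covariance at least $\lambda I$. We claim that

$$\int\|\nabla q\|\le12\,d\,\lambda^{-1/2}. \tag{A.5}$$

Let $Y,Y'$ be independent with density $q$. Integration by parts gives $E\langle\nabla\Phi(Y),Y-y_0\rangle=d$ for every $y_0$. Taking $y_0$ to be a mode and using convexity, we get $E\Phi(Y)-\min\Phi\le d$.

Put $T=\langle\nabla\Phi(Y),Y'-Y\rangle$. Then $ET=-d$, and $T\le\Phi(Y')-\min\Phi$ by convexity. Hence $E|T|=2ET_+-ET\le3d$.

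Given $Y$, the variable $T$ is log-concave with standard deviation at least $\lambda^{1/2}\|\nabla\Phi(Y)\|$. The bound on its density gives $E(|T|\mid Y)\ge\frac14\lambda^{1/2}\|\nabla\Phi(Y)\|$. This proves (A.5).

*Step 2. Small rotations.* For $v\in[-\delta,\delta]^N$, put $Z^v=(e^{iv_j}Z_j)_{j\le N}$. Then

$$d_{\rm TV}(Z^v,Z)\le24\,\delta N^{3/2}\lambda^{-1/2}. \tag{A.6}$$

To see this, add to $Z$ a small independent vector with a smooth, compactly supported log-concave density. The sum has a density $q$ as in Step 1, with $d=2N$, supported where every $|z_j|\le2$. Differentiating along the rotation bounds the distance by $\delta N^{1/2}\int\|\nabla q\|$. Now let the added vector shrink to zero.

*Step 3. Exact phases.* Given $\Theta$, the variable $\tau$ equals $\sum_ja_jR_j$ with $|a_j|\le|b_j|$ and $R_j\le1$. Lemma 1(b) and Chebyshev's inequality give
$$P\{|\tau-\bar\tau(\Theta)|>y\|b\|\}\le y^{-2}.$$
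By (A.6), replacing $Z$ by $Z^V$ changes this probability by at most $24\delta N^{3/2}\lambda^{-1/2}$. The replacement changes $\Theta$ to $\Theta+V$, and changes $\tau$ by at most $\delta N^{1/2}\|b\|\le\|b\|$. Hence
$$P\{|\tau-\bar\tau(\Theta+V)|>(y+1)\|b\|\}\le y^{-2}+24\,\delta N^{3/2}\lambda^{-1/2}.$$

*Step 4. Estimated phases.* Let $d_j$ be the angular distance between $\hat\Theta_j$ and $\Theta_j$. Then
$$d_j\le\frac{\pi|\hat\phi_W(t_j)-\phi_W(t_j)|}{uR_j}.$$
The density of $Z_j$ is at most $C/\lambda$, so $ER_j^{-1}\le C\lambda^{-1/2}$. Conditioning on $F_X$ gives $Ed_j\le Cu^{-1}(n\lambda)^{-1/2}$.

Given $F_X$ and the data, the total variation distance between $\hat\Theta+V$ and $\Theta+V$ is at most $\sum_jd_j/(2\delta)$. Its mean is at most $CNu^{-1}\lambda^{-1/2}n^{-1/4}$. Together with Step 3, this proves (5.1). ∎

### A.6 Proof of Theorem 6

In both cases $w_k$ decreases and $w_k/w_{k+1}$ is bounded. Constants may depend on the weights.

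*Step 1. Upper bound.* Let $t_j=(2j-1)\pi/(2N)$ for $1\le j\le N$, and let $\chi(t)=e^{t^2/2}\phi_X(t)=\sum_kp_ke^{ikt}$. For $-N\le k<N$, discrete Fourier inversion gives
$$p_k^*:=\frac1N\operatorname{Re}\sum_j\chi(t_j)e^{-ikt_j}=\sum_{l\in\mathbb Z}(-1)^lp_{k+2Nl}.$$
The linear map from $(\chi(t_j))_j$ to $N^{1/2}(p_k^*)_k$ is an isometry of $\mathbb R^{2N}$.

Take a unit vector $(v_k)_{-N\le k<N}$ and extend it by $v_{k+2N}=-v_k$. Then
$$\sum_{-N\le k<N}v_kp_k^*=v_0+\sum_{k\ne0}(v_k-v_0)p_k.$$
Since $\sum_{-2N\le k<2N}v_k=0$, the variance of this sum is at least
$$\operatorname{var}(\xi_1)\,w_{2N}^2\sum_{-2N\le k<2N}(v_k-v_0)^2\ge2\operatorname{var}(\xi_1)\,w_{2N}^2.$$
Therefore $\lambda\ge C^{-1}Nw_{2N}^2$, and the last term of (5.1) is at most $CN/(uw_{2N}n^{1/4})$.

Take $\tau=\sum_{-N\le k<N}K(x-k)p_k^*$. It has the form in section 3.2 with $|b_j|\le C/N$, so $\|b\|\le CN^{-1/2}$. For $-N\le k<N$ we have $|p_k^*-p_k|\le2\sum_{l\ge1}w_{lN}\le1/N$. For other $k$ we have $p_k\le w_N\le1/N$. Hence $|\tau-f_X(x)|\le C/N$.

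By Theorem 5, $\hat\tau-f_X(x)=O_p(N^{-1/2})$ whenever $N/w_{2N}=o(n^{1/4})$. Part (a) follows on taking $N=\lfloor\frac12(\frac15\log n)^{1/\gamma}\rfloor$ in case (i), and $N=\lfloor n^{2\nu}\rfloor$ in case (ii).

*Step 2. A convolution that barely changes the universe.* Let $D$ be the least positive integer with $\sum_{k\ge D}w_k\le1/(100n)$. Then $D^{-1/2}\asymp s_n$. Put $\epsilon=\epsilon_n=c_0D^{-1/2}$ for a small $c_0>0$, and
$$p_k^\epsilon=p_k+\epsilon(p_{k-1}+p_{k+1}-2p_k).$$
The weights $p$ with error $H_\epsilon$ produce the same data as the weights $p^\epsilon$ with error $H$.

Let $\xi=(\xi_k)_{0<|k|\le D}$ and $\xi^\epsilon=(p_k^\epsilon/w_{|k|})_{0<|k|\le D}$, and condition on the other $\xi_k$. Then $\xi^\epsilon=\xi+\epsilon(A\xi+\beta)$ for a matrix $A$ and a vector $\beta$. The matrix is tridiagonal with bounded entries, apart from the terms $-w_{|l|}/w_1$ that $p_0$ contributes to rows $\pm1$. So its operator norm is bounded. Every coordinate of $A\xi+\beta$ is bounded on the unit cube.

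Let $q_s$ be the density of $\xi+s(A\xi+\beta)$, for $0\le s\le\epsilon$. Put
$$B=(I+sA)^{-1}A,\qquad v=(I+sA)^{-1}(A\,E\xi+\beta).$$
Let $\eta_k=\xi_k-\frac12$, and let $\sigma_k=2/\xi_k-2/(1-\xi_k)$ be the score of the Beta$(3,3)$ density. That density is $C^1$ on $\mathbb R$, and $E\sigma_k=0$, $E\sigma_k\eta_k=-1$, $E\sigma_k^2<\infty$. Differentiating the change of variables formula gives
$$\int|\partial_sq_s|=E\Big|\sum_kv_k\sigma_k+\sum_{k,l}B_{kl}(\sigma_k\eta_l+1_{k=l})\Big|.$$

The terms of the double sum are centred, and they are uncorrelated unless their unordered index pairs agree. The right side is therefore at most
$$C\Big\{\|v\|+\Big(\sum_{k,l}B_{kl}^2\Big)^{1/2}\Big\}\le CD^{1/2}.$$
Integrating over $s$ and removing the conditioning, we get $d_{\rm TV}(\xi^\epsilon,\xi)\le Cc_0$. Choose $c_0$ so that this is at most $0.1$.

*Step 3. Lower bound.* By Step 2, we can couple two draws $p$ and $p'$ from the universe so that, with probability at least $0.9$, $p'_k=p_k^\epsilon$ for $0<|k|\le D$. For $|k|>D$, both $p'_k$ and $p_k^\epsilon$ lie in $[0,w_{|k|-1}]$. Both sequences sum to 1, so on this event
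$$\sum_k|p'_k-p_k^\epsilon|\le4\sum_{k\ge D}w_k\le\frac1{25n}.$$
Samples of size $n$ from $(p',H)$ and $(p,H_\epsilon)$ can then be made identical with conditional probability at least $0.98$.

Let $f_p$ denote the density (5.2) with weights $p$. On the same event,
$$f_{p'}(x)-f_p(x)=\epsilon\Delta+O(1/n),\qquad\Delta=\sum_kp_kg_k,$$
where $g_k=K(x-k-1)+K(x-k+1)-2K(x-k)$. The $g_k$ are positive for large $k$ and tend to zero, so they are not all equal. Hence $\Delta$ has a continuous distribution, which does not depend on $n$.

Since $n\epsilon\to\infty$, there is $c_1>0$ with the following property for large $n$. With probability at least $\frac12$, the two samples coincide and $|f_{p'}(x)-f_p(x)|>2c_1s_n$. On that event any estimator errs by more than $c_1s_n$ in at least one of the two models. The two error probabilities thus sum to at least $\frac12$, which proves (b). ∎
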